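# Honest Variable Selection in Multi-Group Discriminant Analysis: Sharp Thresholds in the Number of Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variable selection in Gaussian discriminant analysis with $G$ groups, $n$ observations and $p\gg n$ variables. Existing guarantees hold only under conditions on sparsity and on the covariance. We call a rule *honest* if it controls the proportion of falsely selected variables for all group means and all covariance matrices. When $p\gg n$, no single variable can be shown to be relevant in this generality, however strong its effect. We prove that sets of variables can nevertheless be selected honestly if there are enough groups, and we determine how many are needed. Over a class of sparse models, the best power of an honest rule at level $\alpha$ is asymptotically $\Phi\big(n(G-1)/(2p)-z_\alpha\big)$. The threshold is thus $nG\asymp p$, which permits $p$ close to $n^2$. A polynomial-time rule attains this power when given a good working model for the covariance, and remains honest when given a bad one. We also find the sharp threshold when no working model is available.

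## 1 Introduction

Suppose that $n$ independent observations in $\mathbb R^p$ come from $G$ groups of fixed sizes $n_1,\dots,n_G$, and that those in group $g$ have law $\mathcal N(\mu_g,\Sigma)$. We want to find the variables that matter for telling the groups apart when $p$ is far larger than $n$. Put $q=G-1$ and $\pi_g=n_g/n$, and let $\Delta\in\mathbb R^{p\times q}$ have columns

$$\Delta_r=\frac{\sqrt{\pi_{r+1}}\sum_{g\le r}\pi_g(\mu_g-\mu_{r+1})}{\sqrt{\sum_{g\le r}\pi_g\sum_{g\le r+1}\pi_g}}. \tag{1.1}$$

Fisher's canonical vectors span the column space of $\Psi=\Sigma^{-1}\Delta$. The *relevant* variables are those that index nonzero rows of $\Psi$. We write $A$ for this set and $s=|A|$.

For two groups, Kolar and Liu [15] gave sharp conditions for recovering $A$. Convex methods for several groups were proposed in [11, 18]. Gaynanova and Kolar [12] proved that, for bounded $G$, the method of [11] needs the same order $s\log p$ of observations as in the two-group case, and they left growing $G$ to future work. Abramovich and Pensky [1] showed that many groups can make marginal mean differences easier to detect.

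The motivation in [12] is that scientists treat selected variables as discoveries. Its guarantee, however, is conditional on sparsity, irrepresentability and eigenvalue bounds, and says nothing when these fail. Methods designed for error control have a similar limitation. Knockoffs allow an arbitrary unknown covariance only with at least $p$ observations [2, 10, 14], and otherwise need the law of the covariates, or its structure, to be known [7, 14]. For partial correlations, Wasserman, Kolar and Rinaldo [23] concluded that accurate inference under weak assumptions requires $p<n$.

This paper determines when such assumptions can be dropped although $p\gg n$. Fix $\alpha,\gamma\in(0,1/2)$. Using the error criterion of [13], we call a selection rule $\widehat A$ *honest* if

$$\mathbb P\big(|\widehat A\setminus A|>\gamma|\widehat A|\big)\le\alpha\qquad\text{for all }\mu_1,\dots,\mu_G\in\mathbb R^p\text{ and all }\Sigma\succ0. \tag{1.2}$$

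Its *power* is $\mathbb P(\widehat A\ne\emptyset,\ |\widehat A\setminus A|\le\gamma|\widehat A|)$. We show that the answer is governed by the number of groups.

If $nG=o(p)$, every honest rule has power at most $\alpha+o(1)$ at every sparse model. This covers the setting of [12] with $p\gg n$. Beyond that range, for sparse models whose discriminant directions are well spread, the best power is

$$\Phi\Big(\frac{n(G-1)}{2p}-z_\alpha\Big)+o(1), \tag{1.3}$$

where $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Our rule attains (1.3), and when it succeeds it finds almost all of $A$. It uses a working estimate of $\Sigma^{-1}$, which affects its power but not its honesty.

If power is instead required for every $\Sigma$ with eigenvalues in $[1/\kappa,\kappa]$, the sharp threshold is

$$\log\frac pG\cdot\log\frac pn=2\log\frac{\kappa+1}{\kappa-1}\cdot\log p. \tag{1.4}$$

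To our knowledge, no rule satisfying (1.2) was previously known to have nontrivial power when $p/n\to\infty$.

The mechanism is as follows. A direction in which $\Sigma$ is nearly singular can conceal a variable that explains away the selected ones. Each such direction changes $\Psi$ by a matrix of rank one. A sample with $n\ll p$ cannot exclude these directions, but it can show that there are at most about $p/n$ of them. With two groups $\Psi$ has rank one, so a single direction can erase every discovery. With $G\gg p/n$ groups there are too few directions to do so.

Several ingredients come from earlier work.

- That hidden variables cause low-rank changes is the basis of [8, 3], where their number is assumed to be small. Here that number is bounded from the data.
- Our basic bound uses the statistic of Chen, Zhang and Zhong [9] and Cai and Ma [6]. The normal curve in (1.3) arises in [6] as the power of their test of $\Sigma=I$.
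- For (1.4) we combine unbiased estimation of spectral moments [17, 16] with Chebyshev polynomials and moment matching, in the manner of Wu and Yang [25].
- Building confidence sets by estimating the loss of a pilot estimate is standard; see [20].

The rule is defined in §2, and §3 gives the population inequality behind it. The main theorems are in §4, with examples in §5 and a discussion in §6. All proofs are in §7.

## 2 Preliminaries

The rows of a matrix $V$ are written $v_j$, and $V_F$ is the submatrix of rows in $F$. We use $\|\cdot\|_2$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The Frobenius distance from $V$ to the matrices of rank at most $h$ is $d_h(V)$. The law of $ZZ^\top$, for an $n\times d$ standard normal matrix $Z$, is $\mathcal W_n(d)$.

An orthogonal transformation reduces a sample of size $n$ to its grand mean and two independent pieces. The first is the sample version $D$ of (1.1), whose columns are independent $\mathcal N(\Delta_r,\Sigma/n)$. The second consists of $n-G$ independent $\mathcal N(0,\Sigma)$ vectors $u_i$. The pooled covariance $W$ is the average of the $u_iu_i^\top$.

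Our rule splits the sample into a pilot part of size $n_0$ and a confirmation part of size $n_1=n-n_0$, with the same group proportions. Put $m=n_1-G$ and assume $p\ge m\ge\max(16,2G)$. The rule has parameters $z>0$ and $\beta\in(0,1)$, and uses a polynomial

$$Q(x)=\prod_{i=1}^{\ell}(1-x/x_i),\qquad x_i\in[1/\kappa,\kappa],\quad 2\ell\le m,$$

where $\kappa>1$ is fixed. The *basic rule* takes $Q(x)=1-x$. Other polynomials are needed only for (1.4).

**Step 1: propose.** From the pilot part or from outside information, obtain by any method an estimate $V$ of $\Psi$ and a guess $\Omega\succ0$ of $\Sigma^{-1}$. Let $S$ index the nonzero rows of $V$. The quality of these choices is measured by the unknown quantities

$$M=\Omega^{1/2}\Sigma\Omega^{1/2},\quad \rho=\|M-I\|_F^2,\quad \rho_Q=\operatorname{Tr}Q(M)^2,\quad \varepsilon=\|\Omega^{1/2}(\Sigma V-\Delta)\|_F^2.$$

**Step 2: bound $\rho$, $\varepsilon$ and $\rho_Q$.** Here $D$ and $u_1,\dots,u_m$ come from the confirmation part, and $\tilde u_i=\Omega^{1/2}u_i$. With $\eta=\max(12m^{-1/2},m^{-1/4})$, let

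$$T_1=\frac1{m(m-1)}\sum_{i\ne j}\langle\tilde u_i\tilde u_i^\top-I,\ \tilde u_j\tilde u_j^\top-I\rangle,\qquad \widehat\rho=\frac{\big(T_1+z(2+\eta)p/m\big)_+}{1-z\eta}.$$

Let $D^\pm=D\pm n_1^{-1/2}(u_1,\dots,u_q)$. Let $W^\pm$ be the averages of $u_iu_i^\top$ over two disjoint sets of $m_1=\lfloor(m-q)/2\rfloor$ indices $i>q$. Put

$$T_2=\big\langle\Omega^{1/2}(W^+V-D^+),\ \Omega^{1/2}(W^-V-D^-)\big\rangle,\qquad \widehat\varepsilon=\big(2T_2+4\omega(\widehat\rho)/\beta\big)_+,$$

where $\omega(x)=2m_1^{-1}(1+\|\Omega^{-1/2}V\|_2^2)(\sqrt q+\sqrt x)(\sqrt p+\sqrt x)$.

For the basic rule set $\widehat\rho_Q=\widehat\rho$. Otherwise, let $\widehat M_1,\dots,\widehat M_{2\ell}$ be the averages of $\tilde u_i\tilde u_i^\top$ over disjoint sets of $m_2=\lfloor m/(2\ell)\rfloor$ indices. Write $x_{\ell+i}=x_i$ and put

$$T_Q=\operatorname{Tr}\prod_{b=1}^{2\ell}\Big(I-\frac{\widehat M_b}{x_b}\Big),\qquad \widehat\rho_Q=\frac{(T_Q+\xi p/\sqrt\beta)_+}{1-\xi/\sqrt\beta},\qquad \xi=(32\kappa^4)^\ell\max\Big\{\frac{(2p/m_2)^\ell}{p},\sqrt{\frac2{m_2}}\Big\}.$$

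If a denominator that is used is not positive, or if $S=\emptyset$, the rule returns $\emptyset$.

**Step 3: check that many rows of $V$ cannot be close to low rank.** Let $k=\lfloor\gamma|S|\rfloor+1$, and let $L_h$ be the value of the semidefinite program

$$\begin{aligned}
\min\ &\sum_{j\in S}v_j^\top(B_{jj}I-Z_j)v_j\\
\text{s.t. }&\begin{pmatrix}B&Z\\Z^\top&\Pi\end{pmatrix}\succeq0,\quad 0\preceq Z_j\preceq B_{jj}I,\quad \operatorname{Tr}\Pi\le h,\\
&0\le B_{ij}\le1,\quad \operatorname{Tr}B=k,\quad \mathbf 1^\top B\mathbf 1=k^2.
\end{aligned} \tag{2.1}$$

Here $B$ is $|S|\times|S|$, each $Z_j$ is a symmetric $q\times q$ matrix, and $Z$ has rows $\operatorname{vec}(Z_j)$. The rule returns $\widehat A=S$ if some integer $h$ with $\widehat\rho_Q<h\le q$ satisfies

$$\Big(1-\sqrt{\widehat\rho_Q/h}\Big)^2L_h>Q'(0)^2\,\|\Omega\|_2\,\widehat\varepsilon, \tag{2.2}$$

and returns $\widehat A=\emptyset$ otherwise. Steps 2 and 3 take polynomial time.

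To interpret (2.1), take $F\subseteq S$ of size $k$ and an orthogonal projection $P$ of rank $h$. The choice $B=\mathbf 1_F\mathbf 1_F^\top$, $Z_j=\mathbf 1\{j\in F\}P$, $\Pi=\operatorname{vec}(P)\operatorname{vec}(P)^\top$ is feasible and has value $\|V_F(I-P)\|_F^2$. Therefore

$$L_h\le\min_{F\subseteq S,\ |F|=k}d_h(V_F)^2. \tag{2.3}$$

## 3 Certifying Variables in the Population Setting

We first treat $\rho_Q$ and $\varepsilon$ as known. They need not bound $\|V-\Psi\|_F$, since $\rho_Q>1$ allows $\Sigma$ to be arbitrarily close to singular. They do bound it up to a matrix of low rank.

**Theorem 1.** *For all $\Delta$, $\Sigma\succ0$, $V$, $\Omega\succ0$ and every integer $h$ with $\rho_Q<h\le p$,*

$$\Big(1-\sqrt{\rho_Q/h}\Big)^2\,d_h(V-\Psi)^2\le Q'(0)^2\,\|\Omega\|_2\,\varepsilon. \tag{3.1}$$

*The same inequality holds with $d_h(V_F)$ in place of $d_h(V-\Psi)$ for every set $F$ of irrelevant variables.*

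By (2.3), the population version of (2.2) thus proves that $S$ has fewer than $k$ irrelevant members, without identifying any particular member as relevant. Since $V$ has $G-1$ columns, (3.1) is informative only if $\rho_Q<G-1$. This is how the number of groups enters.

## 4 Sharp Thresholds for Honest Variable Selection

The first two theorems need no conditions on the means or on the covariance.

**Theorem 2.** *For all $\mu_1,\dots,\mu_G$, all $\Sigma\succ0$ and any choice in Step 1,*

$$\mathbb P\big(|\widehat A\setminus A|>\gamma|\widehat A|\big)\le\frac1{1+z^2}+2\beta.$$

*For fixed $z$ and $m\to\infty$, the first term can be replaced by $\Phi(-z)+o(1)$, uniformly in all other quantities.*

**Theorem 3.** *Fix any parameter $(\mu_1,\dots,\mu_G,\Sigma)$ and any set $F$ with $\operatorname{rank}(\Psi_F)\le r$ and $d=p-2|F|-G>0$. Let $f$ be a test whose rejection probability is at most $\alpha$ at every parameter for which all variables in $F$ are irrelevant. Then, at the given parameter,*

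$$\mathbb Ef\le\alpha+3nr/d.$$

*If $n\to\infty$, $n/d\to0$ and $nr/d\to c<\infty$, then $\limsup\mathbb Ef\le\Phi(c/2-z_\alpha)$. With $F=A$, both bounds apply to the power of every honest rule.*

Taking $|F|=1$ shows that the relevance of a single variable is untestable when $p\gg n$, for any $G$. Taking $F=A$ shows that if $s,G\le p/4$, every honest rule has power at most $\alpha+12n(G-1)/p$, whatever the signal strength.

We now turn to attainable power. Let the groups have equal sizes, and let

$$n\to\infty,\qquad p/n\to\infty,\qquad s\log p=o(n).$$

The following conditions describe where power is evaluated. Honesty is still required at all parameters.

**(C1)** Conditioning. The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and $\|\Psi\|_2\le\kappa$.

**(C2)** Signal strength. $\Psi_{\min}^2:=\min_{j\in A}\|\psi_j\|_2^2\ge q/(\kappa s)$.

**(C3)** Spread. Let $\phi_j=\psi_j/\|\psi_j\|_2$ and $C=(\langle\phi_i,\phi_j\rangle^2)_{i,j\in A}$. For a given sequence $\delta_n\to0$,

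$$\chi:=\lambda_{\max}\big(C-\mathbf 1\mathbf 1^\top/q\big)\le\delta_n\,s/q.$$

Under (C1) the average of $\|\psi_j\|_2^2$ over $A$ is at most $\kappa^2q/s$, so (C2) asks that no relevant row be much smaller than this. Condition (C3) asks that the rows not cluster near a subspace. It holds for generic directions (§5), and it implies $q=o(s)$ when $q\ge2$, because $\chi\ge1-1/q$. No irrepresentable condition is used.

**Theorem 4.** *Assume (C1)–(C3), and let $n(G-1)/p\to c\in(0,\infty]$.*

*(a) The power of every honest rule is at most $\Phi(c/2-z_\alpha)+o(1)$.*

*(b) Choose $n_0\le n/2$ with $s\log p=o(n_0)$, and with $n_0=o(n)$ if $c<\infty$. Let $V$ be the estimate in Lemma 7 below, and suppose that*

$$\|\Omega\|_2+\|\Omega^{-1}\|_2=O_P(1),\qquad \|\Omega^{1/2}\Sigma\Omega^{1/2}-I\|_F^2=o_P(G). \tag{4.1}$$

*For each fixed $z>z_\alpha$, the basic rule with $\beta=1/\log n$ is honest for all large $n$, and its power is at least $\Phi(c/2-z)-o(1)$. Moreover $|S\triangle A|=o_P(s)$.*

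Letting $z\downarrow z_\alpha$ gives (1.3). Condition (4.1) does not require consistency in Frobenius norm, since $G\to\infty$. The next theorem uses no working model at all.

**Theorem 5.** *Assume also that $s\log^2p=O(n)$ and $\log(p/n)/\log\log p\to\infty$. Let $\mathcal P_n$ be the set of parameters with $|A|=s$ that satisfy (C1)–(C3), and suppose it is nonempty. Put*

$$\theta=\log\frac{\kappa+1}{\kappa-1},\qquad R_n=\frac{\log(p/q)\,\log(p/n)}{\log p}.$$

*(a) If $\limsup R_n<2\theta$, the rule of §2 with $\Omega=I$ and suitable tuning is honest for all large $n$. Uniformly over $\mathcal P_n$, its power tends to one and $|S\triangle A|=o_P(s)$.*

*(b) If $\liminf R_n>2\theta$, the smallest power over $\mathcal P_n$ of any honest rule is at most $\alpha+o(1)$.*

### 4.1 Outline of the proof

Honesty follows from Theorem 1 once the bounds of Step 2 are known to cover their targets. For this we need variance bounds that hold for every $\Sigma$.

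**Lemma 6.** *Given $(V,\Omega)$, the statistics $T_1,T_2,T_Q$ have means $\rho,\varepsilon,\rho_Q$. Moreover:*

*(a) $\operatorname{sd}(T_1)\le2p/m+12m^{-1/2}(p/m+\rho)$;*

*(b) $|T_2-\varepsilon|\le\varepsilon/2+2\omega(\rho)/\beta$ with probability at least $1-\beta$;*

*(c) if $\xi\le1$, then $\operatorname{sd}(T_Q)\le\xi(p+\rho_Q)$.*

For power we need an accurate pilot estimate, and we use a multi-group version of the program of Cai and Liu [4]. With $W$ and $D$ from the pilot part, solve

$$\widetilde V\in\arg\min\Big\{\sum_j\|v_j\|_2:\ \max_j\|e_j^\top(WV-D)\|_2\le\lambda\Big\},\qquad \lambda=K_\lambda\sqrt{\frac{q+\log p}{n_0}}, \tag{4.2}$$

and take $\widetilde V=0$ if the program is infeasible. Set to zero the rows of norm at most $t=\sqrt{q\log p/n_0}$, and then truncate the singular values at $\kappa$. Call the result $V$.

**Lemma 7.** *Assume (C1)–(C3), $q\to\infty$ and $s\log p=o(n_0)$. If $K_\lambda$ is a large enough constant depending on $\kappa$, then with probability tending to one,*

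$$\|V-\Psi\|_F^2=O\big(s(q+\log p)/n_0\big)=o(q),\qquad |S\triangle A|=o(s).$$

The relaxation (2.1) then certifies almost full rank, which is what the sharp constant requires.

**Lemma 8.** *Assume (C2), (C3) and the two conclusions of Lemma 7. For each fixed $\delta\in(0,1)$ and all large $n$, we have $L_h\ge\gamma\delta q/(4\kappa)$ whenever $h\le(1-\delta)q$.*

Both lower bounds rest on a converse to Theorem 1.

**Lemma 9.** *Let $X$ follow the discriminant model, and let $\operatorname{rank}(\Psi_F)\le r$. There is an $r$-dimensional vector $H$ such that $(X,H)$ follows a discriminant model in which all variables in $F$ are irrelevant.*

We conceal a small multiple of $H$ in random directions among the variables outside $F$. Detecting it reduces to comparing two laws of an $n\times n$ Gram matrix, which is done in Lemmas 11 and 12.

## 5 Examples

**Generic directions.** Let $\psi_j=\sqrt{q/s}\,\phi_j$ for $j\in A$, with the $\phi_j$ independent and uniform on the unit sphere. Suppose $q\to\infty$ and $q\log q=o(s)$. Then (C2) holds.

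The matrix $C-\mathbf 1\mathbf 1^\top/q$ is the Gram matrix of the vectors $y_j=\operatorname{vec}(\phi_j\phi_j^\top-I/q)$. These satisfy $\|y_j\|_2\le1$ and $\|\mathbb Ey_jy_j^\top\|_2\le2/q^2$. The matrix Chernoff inequality [22] gives $\chi=O_P(s/q^2+\log q)=o_P(s/q)$. Applied to $\sum_j\phi_j\phi_j^\top$, it also gives $\|\Psi\|_2\to1$ in probability. So (C1)–(C3) hold with probability tending to one, for any $\Sigma$ with eigenvalues in $[1/\kappa,\kappa]$.

Taking $q\asymp n/\log^4n$ and $s\asymp n/\log^2n$, Theorem 4 gives power tending to one for $p=o(n^2/\log^4n)$. Theorem 5 does so for $p/n=\exp(a\sqrt{\log n})$ with any fixed $0<a<\sqrt{2\theta}$.

**Working models.** Condition (4.1) can be met from the pilot part in standard cases.

1. Let $\Sigma_{ab}=\varrho^{|a-b|}$ with $\varrho\in(-1,1)$ fixed and unknown. Averaging the entries $W_{a,a+1}$ estimates $\varrho$ with variance $O(1/(n_0p))$. The plug-in guess has $\rho=O_P(1/n_0)$, so the exact curve (1.3) is attained.
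2. Let $\Sigma$ be diagonal and unknown. With $\Omega=\operatorname{diag}(1/W_{aa})$ and $n_0\asymp n$, we have $\rho=O_P(p/n)$. The power tends to one when $nG/p\to\infty$, and Theorem 3 shows that this condition is necessary.
3. Let $\Sigma^{-1}$ have boundedly many nonzero entries per row, at unknown positions. The estimator of [5] has operator norm error $O_P(\sqrt{\log p/n_0})$, so $\rho=O_P(p\log p/n_0)$. Then $nG\gg p\log p$ suffices.

In each case the rule remains honest if the working model is false.

## 6 Discussion

With few groups and $p\gg n$, selected variables can be trusted only as far as the assumptions made about the model. With many groups the data alone can justify the selection, and (1.3) and (1.4) locate the transition.

The results have three limitations. Honesty is relative to the Gaussian model with a common covariance. The alternatives in our lower bounds are nearly singular, so those bounds do not apply to an analyst who is prepared to assume a lower eigenvalue bound. Finally, the rule was designed for asymptotic sharpness, and we have not studied its numerical performance.

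## 7 Technical Proofs

### 7.1 Proof of Theorem 1

Let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $M$, and put $\tau=(1-\sqrt{\rho_Q/h})/|Q'(0)|$. Since $|Q'(0)|=\sum_{i\le\ell}1/x_i$, we have $\tau\le\min_ix_i$. For $0\le x<\tau$ it follows that

$$Q(x)\ge1-x|Q'(0)|>\sqrt{\rho_Q/h}.$$

If $\lambda_h<\tau$, then $\sum_{i\le h}Q(\lambda_i)^2>\rho_Q$, which is impossible. Hence $\lambda_h\ge\tau$.

Let $P$ project onto the first $h$ eigenvectors of $M$, and let $R=\Omega^{1/2}(\Sigma V-\Delta)$. Then

$$V-\Psi=\Omega^{1/2}M^{-1}PR+\Omega^{1/2}M^{-1}(I-P)R.$$

The first term has rank at most $h$, and the second has squared Frobenius norm at most $\|\Omega\|_2\varepsilon/\tau^2$. This proves (3.1). If $\Psi_F=0$, then $V_F$ is a submatrix of $V-\Psi$, so $d_h(V_F)\le d_h(V-\Psi)$. ∎

### 7.2 Proof of Theorem 2

Condition on $(V,\Omega)$. We may assume that the denominators in Step 2 are positive. Suppose that $\rho_Q\le\widehat\rho_Q$ and $\varepsilon\le\widehat\varepsilon$. If $S$ has at least $k$ irrelevant members, then (2.3) and Theorem 1 show that (2.2) fails for every $h$. So in all cases $|\widehat A\setminus A|\le\gamma|\widehat A|$.

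Write $a=p/m$. The event $\rho>\widehat\rho$ implies

$$T_1<\rho-z\{2a+\eta(a+\rho)\}. \tag{7.1}$$

The braces are at least $\operatorname{sd}(T_1)$ by Lemma 6(a), so Cantelli's inequality bounds the probability of (7.1) by $1/(1+z^2)$. If $\rho\le\widehat\rho$ and the event in Lemma 6(b) holds, then $\varepsilon\le\widehat\varepsilon$. For the non-basic rule, Lemma 6(c) and Chebyshev's inequality give $\rho_Q\le\widehat\rho_Q$ with probability at least $1-\beta$. This proves the first claim.

For the second claim we use the following result ([9]; [6, Proposition 2]): if $m,p\to\infty$, $\operatorname{Tr}M^2\to\infty$ and $\operatorname{Tr}M^4/(\operatorname{Tr}M^2)^2\to0$, then

$$(T_1-\rho)/\operatorname{sd}(T_1)\Rightarrow\mathcal N(0,1). \tag{7.2}$$

The trace conditions hold whenever $\rho=o(p)$, because $\|M\|_F\ge\sqrt p-\sqrt\rho$ and $\|M^2\|_F\le\sqrt p+2\sqrt\rho+\rho$.

Take any sequence of problems with $m\to\infty$. Along the indices where $\rho\le a\sqrt m=p/\sqrt m$, (7.2) bounds the probability of (7.1) by $\Phi(-z)+o(1)$. Along the other indices, $\operatorname{sd}(T_1)\le26\rho/\sqrt m$, while (7.1) requires a deviation of at least $z\rho m^{-1/4}$. Its probability then tends to zero. ∎

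### 7.3 Proof of Theorem 3

The case $r=0$ is trivial. We may assume $n+r\le d/2$: this follows from $3nr/d<1$ in the first claim, and it holds eventually in the second.

The vectors $w$ with $w_F=0$, $(\Sigma w)_F=0$ and $w^\top\mu_g=0$ for all $g$ form a space of dimension at least $d$. Choose $d$ of them as the columns of a matrix $L$ with $L^\top\Sigma L=I$. Complete these to a basis $(K,L)$ of $\{w:w_F=0\}$ with $K^\top\Sigma L=0$. An observation $X$ is then equivalent to

$$X_*=(X_F,K^\top X),\qquad Z=L^\top X,$$

where in every group $Z\sim\mathcal N(0,I_d)$ is independent of $X_*$. The rows $\Psi_F$ are unchanged by an invertible linear map of the variables outside $F$. They are also unchanged by adding or removing independent centered variables.

Let $\mathbf X_*$ and $\mathbf Z$ be the data matrices, with $n$ rows, and let $O$ be a uniformly random orthogonal matrix. By Lemma 10(a), the average of $f(\mathbf X_*,\mathbf ZO)$ over $O$ is a function $\bar f(\mathbf X_*,\mathbf Z\mathbf Z^\top)$. Hence $\mathbb Ef=\mathbb E\bar f(\mathbf X_*,\Lambda)$, with $\Lambda\sim\mathcal W_n(d)$ independent of $\mathbf X_*$.

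Apply Lemma 9 to $X_*$ to obtain $H$. Put $a=d/(d-r)$, let $\zeta\sim\mathcal N(0,I_{d-r})$ be independent, and replace $Z$ by $O^\top(\sqrt a\,\zeta,\ \tau H)$. For each $O$ and $\tau>0$, this gives a model with nonsingular covariance in which $F$ is irrelevant. There $f$ has mean at most $\alpha$. Average over $O$ and let $\tau\downarrow0$. Lemma 10(b) gives

$$\mathbb E\bar f(\mathbf X_*,a\Lambda')\le\alpha,\qquad \Lambda'\sim\mathcal W_n(d-r)\text{ independent of }\mathbf X_*.$$

Integrating out $\mathbf X_*$ and applying Lemma 11 proves both bounds.

Finally, let $\widehat A$ be honest, fix $F=A$, and let $f$ be the indicator that $\widehat A\ne\emptyset$ and $|\widehat A\setminus F|\le\gamma|\widehat A|$. On this event $|\widehat A\cap F|>\gamma|\widehat A|$, since $\gamma<1/2$. So $f$ has mean at most $\alpha$ whenever $F$ is irrelevant. At the given parameter its mean is the power. ∎

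### 7.4 Proof of Theorem 4

Since $c>0$ and $p/n\to\infty$, we have $q\to\infty$. Hence $q=o(s)$ and $G=o(n_0)$. Part (a) is trivial if $c=\infty$. Otherwise it is Theorem 3 with $F=A$, $r=q$ and $d\sim p$.

In (b), honesty follows from Theorem 2, and the claim about $S$ from Lemma 7. It remains to bound the probability of (2.2). Fix $\delta\in(0,1/2)$.

Suppose $c<\infty$. Then $p/m\sim q/c$ and $\rho=o_P(p/m)$. Lemma 6(a) and formula (7.4) below give $\operatorname{sd}(T_1)=(2+o_P(1))p/m$. Applying (7.2) conditionally on the pilot part, we find that $\widehat\rho/q$ converges in law to $(2/c)(N+z)_+$, with $N$ standard normal. If $c=\infty$, Lemma 6(a) gives $\widehat\rho=o_P(q)$. In both cases

$$\mathbb P\big(\widehat\rho\le(1-2\delta)q\big)\to\Phi\big((1-2\delta)c/2-z\big). \tag{7.3}$$

Next, $\varepsilon\le\kappa^2\|\Omega\|_2\|V-\Psi\|_F^2=o_P(q)$. Since $\|V\|_2\le\kappa$ and $p=O(nq)$, both $\omega(\rho)$ and $\omega(\widehat\rho)$ are $O_P(\sqrt{pq}/n)=O_P(q/\sqrt n)$. Lemma 6(b) therefore gives $\widehat\varepsilon=o_P(q)$.

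Take $h=\lfloor(1-\delta)q\rfloor$. On the events in (7.3) and Lemma 7, Lemma 8 shows that the left side of (2.2) is at least a positive constant times $q$. The right side is $o_P(q)$. Letting $\delta\downarrow0$ completes the proof. ∎

### 7.5 Proof of Theorem 5

Let $\mathcal T_j$ be the Chebyshev polynomial of degree $j$, and put

$$P_j(x)=\mathcal T_j\Big(\frac{\kappa+1/\kappa-2x}{\kappa-1/\kappa}\Big).$$

Its roots lie in $[1/\kappa,\kappa]$, where $|P_j|\le1$. Also $P_j(0)=\cosh(j\theta)$, because $\cosh\theta=(\kappa^2+1)/(\kappa^2-1)$.

*Part (a).* Take $n_0\sim n/2$, $V$ as in Lemma 7, $z=\sqrt{2/\alpha}$, $\beta=1/\log n$, and

$$Q=P_\ell/P_\ell(0),\qquad \ell=\big\lceil\log(32p/q)/(2\theta)\big\rceil.$$

Theorem 2 gives honesty for large $n$. Consider any sequence of parameters in $\mathcal P_n$. Since $R_n$ is bounded and $p/n\to\infty$, we have $\log(p/q)=o(\log p)$. Thus $\ell=o(\log p)$, and $q$, $n$ and $m_2$ are all $p^{1-o(1)}$.

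The condition on $\log\log p$ gives $2p/m_2=O(\ell p/n)=(p/n)^{1+o(1)}$, so

$$(2p/m_2)^\ell=p^{R_n/(2\theta)+o(1)}.$$

As $(32\kappa^4)^\ell=p^{o(1)}$, there is a fixed $\delta>0$ with $\xi\le p^{-\delta}$ for large $n$. By (C1), $\rho_Q\le4pe^{-2\ell\theta}\le q/8$. Lemma 6(c) now gives $\widehat\rho_Q\le q/8+o_P(q)$.

Take $h=\lfloor q/2\rfloor$. By Lemma 8, the left side of (2.2) is at least a positive constant times $q$, with probability tending to one.

For the right side, $|Q'(0)|\le\kappa\ell=o(\log p)$, and Lemma 7 gives $\varepsilon=O_P(sq/n)=O_P(q/\log^2p)$. Since $\rho\le\kappa^2p$, both $\omega(\rho)$ and $\omega(\widehat\rho)$ are $O_P(p/n)$, and $p/n=p^{o(1)}$. Thus $\widehat\varepsilon=O_P(q/\log^2p)$, and the right side is $o_P(q)$. So $\widehat A=S$ with probability tending to one, and Lemma 7 completes the argument.

*Part (b).* Choose $\delta>0$ with $(2+\delta)\theta\le(1-\delta)R_n$ for large $n$. Let $j=\lfloor(2+\delta)\log p/\log(p/n)\rfloor$, so that $j\theta\le(1-\delta)\log(p/q)$.

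Let $t_0<\dots<t_j$ be the points of $[1/\kappa,\kappa]$ at which $P_j(t_i)=(-1)^i$. Lagrange interpolation gives weights $c_i$, of sign $(-1)^i$, such that $P(0)=\sum_ic_iP(t_i)$ for every polynomial $P$ of degree at most $j$. Taking $P=P_j$ shows that $\sum_i|c_i|\le e^{j\theta}$.

Let $\nu_0$ put mass $c_i$ at $t_i$ for even $i$. Let $\nu_1$ put mass $1$ at zero and mass $|c_i|$ at $t_i$ for odd $i$. These measures have equal moments of orders $0,\dots,j$. After normalizing both to probability measures,

$$\nu_1(\{0\})\ge e^{-j\theta}\ge(q/p)^{1-\delta}.$$

Take any member of $\mathcal P_n$. Replace its means by $\Sigma^{-1}(\mu_g-\mu_1)$, which are supported on $A$. Give the variables in $A$ identity covariance. Write $p-s=d+d'$ with $d=\lfloor(p-s)/2\rfloor\ge p/3$, and let the remaining variables be independent of $X_A$ and equal to

$$O^\top\big(\sqrt\kappa\,\zeta,\ \sqrt{y_1}\,\zeta'_1,\dots,\sqrt{y_{d'}}\,\zeta'_{d'}\big).$$

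Here $\zeta\in\mathbb R^d$ and $\zeta'\in\mathbb R^{d'}$ are standard normal. The parameters are a uniform orthogonal matrix $O$ and independent $y_i\sim\nu_0$. The matrix $\Psi$ is unchanged, so this defines a prior on $\mathcal P_n$.

For a second prior, draw $y_i\sim\nu_1$. The number of zeros is binomial with mean at least $q(p/q)^\delta/3$, so it is at least $q$ with probability tending to one. On that event, fill $q$ of the vanishing coordinates with $\tau H$, where $H$ comes from Lemma 9 applied to $X_A$ with $F=A$. Fill all other vanishing coordinates with independent $\mathcal N(0,\tau^2)$ noise. With prior probability $1-o(1)$, every variable in $A$ is now irrelevant. The test $f$ at the end of §7.3 therefore has average rejection probability at most $\alpha+o(1)$.

Average over $O$ and let $\tau\downarrow0$, using Lemma 10. It remains to compare the laws of

$$\Lambda+\sum_{i\le d'}(y_i/\kappa)\,w_iw_i^\top,\qquad \Lambda\sim\mathcal W_n(d),\quad w_i\sim\mathcal N(0,I_n),$$

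under $\nu_0$ and $\nu_1$. In both cases this matrix is independent of the data on $A$. Change the law of one $y_i$ at a time and apply Lemma 12, noting that $j=o(n)$ and $n=o(d)$. The total variation distance is at most

$$p\,(6n/p)^{(j+1)/2}\le p^{-\delta/2+o(1)}\to0.$$

The average power under the first prior is thus at most $\alpha+o(1)$. ∎

### 7.6 Auxiliary Technical Results

*Proof of Lemma 6.* Each statistic is multilinear in independent unbiased factors, or is an average of such terms. This gives the three means.

(a) By [6, equation (9)],

$$\operatorname{Var}(T_1)=\frac{4\{(\operatorname{Tr}M^2)^2+\operatorname{Tr}M^4\}}{m(m-1)}+\frac8m\|M(M-I)\|_F^2. \tag{7.4}$$

Writing $M=I+(M-I)$ gives

$$\operatorname{sd}(T_1)\le\frac2{m-1}\big(p+2\sqrt{p\rho}+\sqrt p+2\sqrt\rho+2\rho\big)+\frac3{\sqrt m}(\sqrt\rho+\rho).$$

Put $a=p/m\ge1$. Use $2\sqrt{p\rho}\le\sqrt m(a+\rho)$, $\sqrt p\le\sqrt m\,a$ and $2\sqrt\rho\le a+\rho$. The bound becomes $2a+(9.5a+8.5\rho)/\sqrt m+(8a+12\rho)/m$, and the claim follows from $m\ge16$.

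(b) The two factors of $T_2$ are independent. They have a common mean $R$ with $\|R\|_F^2=\varepsilon$ and, as vectors, a common covariance $\Xi$. For a standard normal vector $x$ and any matrix $N$, $\operatorname{Var}(x^\top Nx)\le2\|N\|_F^2$. Hence, for any $p\times q$ matrix $N$,

$$\operatorname{Var}\big\langle N,\Omega^{1/2}(W^+V-D^+)\big\rangle\le\frac2{m_1}\operatorname{Tr}\big\{N^\top MN\,(I+V^\top\Sigma V)\big\}.$$

That is, $\Xi\preceq(2/m_1)(I+V^\top\Sigma V)\otimes M$. We also have $\|M\|_F\le\sqrt p+\sqrt\rho$ and

$$\|I+V^\top\Sigma V\|_F\le(1+\|\Omega^{-1/2}V\|_2^2)(\sqrt q+\sqrt\rho).$$

So $\|\Xi\|_F\le\omega:=\omega(\rho)$, and

$$\operatorname{Var}(T_2)=2\operatorname{vec}(R)^\top\Xi\operatorname{vec}(R)+\|\Xi\|_F^2\le2\omega\varepsilon+\omega^2.$$

Apply Chebyshev's inequality together with $\sqrt{2\omega\varepsilon/\beta}\le\varepsilon/2+\omega/\beta$.

(c) Write $\widehat M_b=M+M^{1/2}E_bM^{1/2}$. The $E_b$ are independent and centered, with $\operatorname{Cov}(\operatorname{vec}E_b)\preceq(2/m_2)I$. Expanding the product expresses $T_Q-\rho_Q$ as a sum of uncorrelated terms $T_J$, one for each nonempty $J=\{b_1<\dots<b_j\}\subseteq\{1,\dots,2\ell\}$:

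$$T_J=\pm\operatorname{Tr}(E_{b_1}N_1\cdots E_{b_j}N_j).$$

Here $N_i$ is $M/x_{b_i}$ times the factors $I-M/x_b$ lying cyclically between $b_i$ and $b_{i+1}$. Let $t_i-1$ be the number of those factors, so that $t_i\ge1$ and $\sum_it_i=2\ell$.

As a linear form in $\bigotimes_i\operatorname{vec}E_{b_i}$, the term $T_J$ has coefficients of squared norm $\prod_i\|N_i\|_F^2$. Let $Y=\operatorname{Tr}(I+\kappa M)^{2\ell}$. Comparing power sums of the eigenvalues gives

$$\|N_i\|_F^2\le\operatorname{Tr}(I+\kappa M)^{2t_i}\le p^{(1-t_i/\ell)_+}Y^{t_i/\ell}.$$

Consequently $\mathbb ET_J^2\le Y^2(2/m_2)^j\,p^{\sum_i(1-t_i/\ell)_+}$. There are two cases.

- If all $t_i\le\ell$, the exponent of $p$ is $j-2$, and $\mathbb ET_J^2\le Y^2(2p/m_2)^{2\ell}/p^2$.
- Otherwise the exponent is at most $(j-1)(1-1/\ell)$. The condition $\xi\le1$ implies $2p^{1-1/\ell}\le m_2$, so $\mathbb ET_J^2\le2Y^2/m_2$.

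There are fewer than $4^\ell$ sets $J$, so it remains to show that $Y\le(4\kappa^2)^{2\ell}(p+\rho_Q)$. An eigenvalue $x\le2\kappa$ of $M$ satisfies $1+\kappa x\le4\kappa^2$. An eigenvalue $x>2\kappa$ satisfies $|1-x/x_i|\ge x/(2\kappa)\ge(1+\kappa x)/(4\kappa^2)$ for every $i$. In both cases $(1+\kappa x)^{2\ell}\le(4\kappa^2)^{2\ell}\{1+Q(x)^2\}$. Summing over the eigenvalues gives the bound. ∎

*Proof of Lemma 7.* We first show that $\Psi$ is feasible in (4.2). Write $W\Psi-D=(W-\Sigma)\Psi-(D-\Delta)$. Row $j$ of $D-\Delta$ is $\mathcal N(0,\Sigma_{jj}I/n_0)$.

Regressing $\Psi^\top u_i$ on the $j$th coordinate of $u_i$ expresses row $j$ of $(W-\Sigma)\Psi$ as $b\,(W_{jj}-\Sigma_{jj})$ plus a remainder, where $\|b\|_2\le\kappa^2$. Given the $j$th coordinates, the remainder is centered normal with covariance at most $\kappa^3W_{jj}I/(n_0-G)$. Chi-square tail bounds and a union bound over $j$ give feasibility with probability tending to one.

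Let $E=\widetilde V-\Psi$, and let $\|E\|_{1,2}$ be the sum of its row norms. Optimality and feasibility give

$$\|E\|_{1,2}\le2\sqrt s\|E\|_F,\qquad \operatorname{Tr}(E^\top WE)\le2\lambda\|E\|_{1,2}.$$

By [21, Theorem 1], with probability tending to one, all $v\in\mathbb R^p$ satisfy

$$\|W^{1/2}v\|_2\ge\tfrac14\|\Sigma^{1/2}v\|_2-9\sqrt{\max_j\Sigma_{jj}\,\frac{\log p}{n_0-G}}\ \|v\|_1.$$

Apply this to each column of $E$ and use Minkowski's inequality. Since $s\log p=o(n_0)$, we obtain $\|W^{1/2}E\|_F\ge\|E\|_F/(8\sqrt\kappa)$ for large $n$. Therefore $\|E\|_F\le256\kappa\lambda\sqrt s$.

By (C2), $t\le\Psi_{\min}/2$ for large $n$. Thresholding therefore at most doubles the error in each row, and each misclassified row has error at least $t$ in $\widetilde V$. The number of such rows is at most $\|E\|_F^2/t^2=O(s/\log p+s/q)=o(s)$.

Truncating the singular values is the Frobenius projection onto a convex set that contains $\Psi$, so it does not increase the error. It is also right multiplication by an invertible matrix, so it preserves the set of nonzero rows. ∎

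*Proof of Lemma 8.* The argument is a semidefinite form of the Welch bound [24]. Fix a feasible point of (2.1). Let $Y$ have rows $\operatorname{vec}(\phi_j\phi_j^\top)$ for $j\in S\cap A$ and zero rows for $j\in S\setminus A$. The block constraint and the Cauchy–Schwarz inequality give

$$\Big(\sum_{j\in S\cap A}\phi_j^\top Z_j\phi_j\Big)^2=\big(\operatorname{Tr}Y^\top Z\big)^2\le\operatorname{Tr}(Y^\top BY)\operatorname{Tr}\Pi\le h\sum_{i,j\in S\cap A}B_{ij}C_{ij}\le h\big(k\chi+k^2/q\big).$$

The last step splits $C$ as $(C-\mathbf 1\mathbf 1^\top/q)+\mathbf 1\mathbf 1^\top/q$, and uses that $B$ is positive semidefinite with nonnegative entries.

Since $k\sim\gamma s$ and $h\le(1-\delta)q$, the objective evaluated at the rows of $\Psi$ is at least

$$\Psi_{\min}^2\Big\{k-|S\setminus A|-k\sqrt{(1-\delta)(1+q\chi/k)}\Big\}\ge\frac{\gamma q}{\kappa}\Big(\frac\delta2-o(1)\Big).$$

Because $0\preceq B_{jj}I-Z_j\preceq I$, the square root of the objective is a seminorm in $V$ bounded by the Frobenius norm. Passing from $\Psi$ to $V$ lowers it by at most $\|V-\Psi\|_F=o(\sqrt q)$. These bounds are uniform over feasible points. ∎

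*Proof of Lemma 9.* Let $b_g=\Sigma^{-1}\mu_g$. The vectors $(b_g-b_1)_F$ span the column space of $\Psi_F$. So they can be written as $Nc_g$, with $N\in\mathbb R^{|F|\times r}$ and $c_g\in\mathbb R^r$. In group $g$, define

$$H=N^\top X_F+c_g+e,$$

with $e\sim\mathcal N(0,I_r)$ independent. Then $(X,H)$ is Gaussian, with a nonsingular covariance that does not depend on $g$. Apart from constants, the terms of its log density that involve $g$ are

$$b_g^\top X+c_g^\top(H-N^\top X_F).$$

The coefficient of $X_F$ is $(b_g)_F-Nc_g=(b_1)_F$, which is the same in all groups. ∎

**Lemma 10.** *(a) If $O$ is a uniform orthogonal matrix, the law of $\mathbf ZO$ depends on a fixed matrix $\mathbf Z$ only through $\mathbf Z\mathbf Z^\top$.*

*(b) Let $\Lambda_0$ be a positive multiple of a $\mathcal W_n(d)$ matrix with $d\ge n$. Let it be independent of $(Y,\Lambda_1,\Lambda_2)$, where $\Lambda_1$ and $\Lambda_2$ are symmetric. As $\tau\to0$, the law of $(Y,\Lambda_0+\Lambda_1+\tau\Lambda_2)$ converges in total variation to that of $(Y,\Lambda_0+\Lambda_1)$.*

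*Proof.* Two matrices with the same Gram matrix differ by a right orthogonal factor, which gives (a). For (b), condition on $(Y,\Lambda_1,\Lambda_2)$. The matrix $\Lambda_0$ has a density on the symmetric matrices, and translation is continuous in $L^1$. Conclude by dominated convergence. ∎

**Lemma 11.** *Let $n\ge2$, $r\ge1$ and $n+r\le d/2$. Put $a=d/(d-r)$ and $x=nr/d$. If a test has mean at most $\alpha$ under $a\,\mathcal W_n(d-r)$, then its mean under $\mathcal W_n(d)$ is at most $\alpha+2x$. If $n\to\infty$, $n/d\to0$ and $x\to c<\infty$, that mean is at most $\Phi(c/2-z_\alpha)+o(1)$.*

*Proof.* By Bartlett's decomposition [19, Theorem 3.2.14], the Cholesky factor has independent entries under both laws. Under $\mathcal W_n(d)$, the $N=n(n-1)/2$ off-diagonal entries are $\mathcal N(0,1)$ and the squared diagonal entries are $\chi^2_{d-i+1}$. Under the other law they are $\mathcal N(0,a)$ and $a\chi^2_{d-r-i+1}$.

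Join the two laws of the $i$th squared diagonal entry by the gamma laws with shape $v=(d-i+1-t)/2$ and rate $(1-t/d)/2$, for $0\le t\le r$. This is an exponential family with natural parameter $t$ and statistic $(y/d-\log y)/2$. Since $v\ge d/4$ and $(\log\Gamma)''(v)\le1/v+1/v^2$,

$$\operatorname{Var}_t\Big(\frac yd-\log y\Big)=\frac1v\Big(\frac{i-1}{d-t}\Big)^2+(\log\Gamma)''(v)-\frac1v\le\frac{16n^2}{d^3}+\frac{16}{d^2}.$$

The Kullback–Leibler divergence between the endpoints is at most $r^2/8$ times this bound. Summing over $i$ and using Pinsker's inequality, the two laws of the diagonal are within

$$\epsilon=x\sqrt{n/d+1/n}\le x$$

in total variation. The off-diagonal entries contribute divergence at most $N(r/d)^2/2\le x^2/4$, and hence distance at most $x$. This proves the first claim.

For the second claim, $\epsilon\to0$. Integrate out the diagonal using its law under $\mathcal W_n(d)$. This leaves a test of $\mathcal N(0,aI_N)$ against $\mathcal N(0,I_N)$, with level at most $\alpha+\epsilon$ and unchanged power. By the Neyman–Pearson lemma that power is at most $\mathbb P(\chi^2_N\le a\,y_N)$, where $y_N$ is the $(\alpha+\epsilon)$-quantile of $\chi_N^2$. Since $a\to1$ and $(a-1)\sqrt{N/2}\to c/2$, this probability tends to $\Phi(c/2-z_\alpha)$. ∎

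**Lemma 12.** *Let $\nu_0,\nu_1$ be probability measures on $[0,1]$ with equal moments up to order $j$, and let $2(j+1)\le n\le d/4$. Let $\Lambda\sim\mathcal W_n(d)$, $w\sim\mathcal N(0,I_n)$ and $y$ be independent. The laws of $\Lambda+yww^\top$ under $y\sim\nu_0$ and $y\sim\nu_1$ are within $(2n/d)^{(j+1)/2}$ in total variation.*

*Proof.* Replacing $y$ by $\tau+(1-\tau)y$ preserves the equality of moments. By Lemma 10(b), we may therefore assume that $y$ is bounded away from zero.

Given $y$, the matrix $\Lambda+yww^\top$ is distributed as the Gram matrix of $n$ independent $\mathcal N(0,I_{d+1}-(1-y)vv^\top)$ vectors, for any unit vector $v$. Let $f_y$ be the likelihood ratio of these vectors with respect to standard normal ones, averaged over uniform $v$. A Gaussian integral gives

$$\mathbb Ef_yf_{y'}=\mathbb E\big\{1-(1-y)(1-y')\langle v,v'\rangle^2\big\}^{-n/2}=\sum_{i\ge0}a_i(1-y)^i(1-y')^i,$$

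where $v'$ is an independent copy of $v$. In terms of rising factorials,

$$a_i=\frac{(n/2)_i}{i!}\cdot\frac{(1/2)_i}{((d+1)/2)_i}\le b_i:=\frac{(n/2)_i}{((d+1)/2)_i}.$$

The moments of $1-y$ lie in $[0,1]$ and agree up to order $j$. Hence

$$\mathbb E\Big(\int f_y\,d(\nu_0-\nu_1)\Big)^2\le\sum_{i>j}b_i.$$

The identity $(d-n-1)b_i=(d+2i-1)b_i-(d+2i+1)b_{i+1}$ makes this sum telescope:

$$\sum_{i>j}b_i\le\frac{d+2j+1}{d-n-1}\,b_{j+1}\le2(2n/d)^{j+1}.$$

Total variation is at most half the $L^2$ distance between likelihood ratios, and passing to the Gram matrix cannot increase it. ∎
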